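\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}
\def\qed{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbf R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\sP}{\mathsf P}
\newcommand{\sA}{\mathsf A}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}
\title{A representation theorem on filtering with the hitting time of an arbitrary closed set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We prove a representation theorem for a filter that observes a noisy signal and the time at which an unobserved It\^o process in $\R^d$ first meets a closed set. The set is arbitrary and the process need not be Markov. We assume that the two noises are independent, that the drifts have finite energy, and that the diffusion matrix, which may be random and unobserved, is invertible and has paths with a Dini modulus of continuity. The hitting time then has an intensity, and the jump term of the filter is obtained from Brownian hitting probabilities. In dimension three the Dini condition is sharp among moduli $w$ for which $h^{-1/3}w(h)$ is nonincreasing. For Brownian motion on a half-line, we also extend Nakashima's formulas, which required moments of order greater than four or six, to martingales with integrable supremum and integrable drifts.
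\end{abstract}

\section{Introduction}

Duffie and Lando \cite{DL} showed that a first-passage time acquires an intensity when the underlying process is seen only through noisy reports. Kusuoka \cite{Ku} and Nakagawa \cite{Nakagawa} studied models with continuous observation, and Nakagawa expressed the intensity by a pinned Brownian measure. Nakashima \cite{Na} replaced that measure by Gaussian kernels and gave a representation of the filter. His stopping time is the first zero of a one-dimensional process with unit volatility and bounded differentiable drift. \c Cetin \cite{Ce} obtained an intensity and filtering equations for one-dimensional diffusions with unit volatility and drift of linear growth. Frey, R\"osler and Lu \cite{FRL} treated geometric Brownian motion with dividends. Krylov and Wang \cite{KW} used stochastic partial differential equations to filter a diffusion up to its exit from a domain. They allow correlated noises, in which case the conditional law of the exit time can be singular \cite{Kr,BS}.

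An intensity can exist only if the hitting time has a density. For Brownian motion this follows from spectral theory, and Frikha, Kohatsu-Higa and Li \cite{FKL} proved it for one-dimensional diffusions with H\"older coefficients. Fournier and Printems \cite{FP} and Romito \cite{Ro} obtained densities for non-Markov processes, but for the position at a fixed time. We know of no earlier result for the hitting time of a general set when the volatility is an unobserved adapted process.

First, we extend Nakashima's filtering theorem \cite[Theorem 1.2]{Na} to this situation. Let $(\Omega,\cB,P,\{\cB_t\})$ satisfy the usual conditions and carry a $\cB_t$-Brownian motion $(B,W)$ in $\R^d\times\R^m$. Let
$$
X_t=X_0+\int_0^t b_s\,ds+\int_0^t a_s^{1/2}dB_s,\qquad Y_t=\int_0^t\beta_s\,ds+W_t,
$$
where $X_0$ is $\cB_0$-measurable and $a,b,\beta$ are progressively measurable. Let $w:(0,\infty)\to(0,1]$ be nonrandom and nondecreasing. We use the following conditions, for every $T>0$.
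\begin{itemize}
\item[(A1)] Almost surely, $a_t$ is continuous, symmetric and positive definite, and
$\sup_{0\le s<t\le T}|a_t-a_s|/w(t-s)<\infty$.
\item[(A2)] $\int_0^1w(h)h^{-1}dh<\infty$.
\item[(A3)] $\int_0^T|b_t|^2dt<\infty$ almost surely, and $E\int_0^T|\beta_t|^2dt<\infty$.
\end{itemize}
Conditions (A1) and (A2) cover every positive definite process with H\"older paths, whatever its dependence on $B$, $W$ or other factors.

Let $K\subset\R^d$ be closed, with $X_0\notin K$. Put $\tau=\inf\{t:X_t\in K\}$ and $N_t=1_{\{\tau\le t\}}$. Let $\{\cF_t\}$ be the usual augmentation of the filtration of $(Y,N)$, and let $\pi_t$ denote optional projection onto it. The process $\widehat W_t=Y_t-\int_0^t\pi_s(\beta)ds$ is an $\cF_t$-Brownian motion. Let $\Sigma$ be the set of processes
$$
F_t=F_0+\int_0^tf_1(s)ds+L_t,
$$
where $F_0$ is $\cB_0$-measurable, $f_1$ is progressively measurable, $L$ is a continuous $\cB_t$-martingale with $L_0=0$, and
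$$
E\Big[|F_0|+\sup_{t\le T}|L_t|+\int_0^T(|f_1(t)|+|\beta_tF_t|)dt\Big]<\infty\qquad(T>0).
$$
Define $f_2$ by $d\langle L,W\rangle_t=f_2(t)dt$, and put $\bar F_t=\pi_t(F)$. Let $k(h,x,a)$ be the probability that Brownian motion with constant covariance $a$, started at $x$, meets $K$ by time $h$.

\begin{thm}\label{main}
Assume {\rm(A1)--(A3)}, and let $F\in\Sigma$.

{\rm(1)} There is an $\cF_t$-predictable process $J(F)$ such that
\begin{equation}\label{J}
E[H_\tau F_\tau1_{\{\tau\le T\}}]=E\int_0^TH_tJ_t(F)dt
\end{equation}
for all $T$ and all bounded $\cF_t$-predictable $H$. In particular, with $\lambda=J(1)$, the process $M_t=N_t-\int_0^t\lambda_sds$ is an $\cF_t$-martingale.

{\rm(2)} With the convention $0/0=0$,
\begin{align*}
\bar F_t=\bar F_0&+\int_0^t\pi_s(f_1)ds+\int_0^t\big(\pi_s(f_2+\beta F)-\pi_s(\beta)\bar F_{s-}\big)\cdot d\widehat W_s\\
&+\int_0^t\Big(\frac{J_s(F)}{\lambda_s}-\bar F_{s-}\Big)dM_s .
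\end{align*}

{\rm(3)} Let $R_n\uparrow\infty$ be the localizing times defined in Section \ref{measure}. Then, in $L^1([0,T]\times\Omega)$,
$$
J_t(F)=\lim_{n\to\infty}\lim_{h\downarrow0}\frac1h\,E\big[1_{\{t<\tau\wedge R_n\}}F_t\,k(h,X_t,a_t)\,\big|\,\cF_t\big].
$$
\end{thm}

Nakashima's model is the case $d=1$, $a=1$, $K=(-\infty,0]$, after the observation is divided by its diffusion coefficient. His sub-system is absorbed in $\cB_t$, and his stopped processes $F_{t\wedge\tau}$ belong to $\Sigma$. If $F_\tau=0$ on $\{\tau<\infty\}$, the last integrand in (2) is $-\bar F_{s-}$. This is part (2) of his theorem without its H\"older assumption.

Second, we show that (A2) cannot be weakened.

\begin{thm}\label{sharp}
Suppose that $w(0+)=0$, that $h^{-1/3}w(h)$ is nonincreasing, and that $\int_0^1w(h)h^{-1}dh=\infty$. Then there are a closed set $K\subset\R^3\setminus\{0\}$, a process $X$ with $X_0=0$, $b=0$ and $I/2\le a\le2I$ satisfying {\rm(A1)}, and a Lebesgue null set $\mathcal N\subset(0,1]$, such that $P[\tau\in\mathcal N]\ge9/10$. Hence $\tau$ has no intensity in any filtration.
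\end{thm}

For example, let $w(h)=|\log h|^{-p}$ near zero, with $p>0$. In dimension three, (A1) and (A3) guarantee an intensity for all closed sets exactly when $p>1$. We make no claim of necessity for a particular set or for $d\le2$.

Third, we return to the setting of \cite[Theorem 1.1]{Na}. Let $d=m=1$, $X=x_0+B$ with $x_0>0$, $K=(-\infty,0]$ and $Y=W$. Let $\{\cG_t\}$ be the augmented filtration of $W$. Let $g(t,x)$ and $\Phi(t,x)$ be the density and the distribution function of $B_t$. Put $q(t)=2\Phi(t,x_0)-1$ and $\lambda^0=-q'/q$. Following Nakashima, set
\begin{align*}
H^{(i)}(t,s;f)&=E[1_{\{\tau>s\}}f_s\,\partial_x^ig(t-s,X_s)|\cG_s],\\
U(t,s;f)&=E[1_{\{\tau>s\}}f_s(2\Phi(t-s,X_s)-1)|\cG_s],\\
\bar U(t,s;f)&=q(t)^{-1}\{H^{(1)}(t,s;f)+\lambda^0(t)U(t,s;f)\},\\
\bar H(t;f)&=q(t)^{-1}\Big\{\lim_{s\uparrow t}\int_0^sH^{(2)}(t,u;f)du+2\lambda^0(t)\int_0^tH^{(0)}(t,u;f)du\Big\}.
\end{align*}

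\begin{thm}\label{brown}
In this setting, let $F\in\Sigma$ with $F_0=0$, and define $f_3$ by $d\langle L,B\rangle_t=f_3(t)dt$. For almost every $t$, the three terms of
$$
\Xi_t=\bar H(t;f_3)+\int_0^t\bar U(t,u;f_1)du+\int_0^t\bar U(t,u;f_2)dW_u
$$
exist almost surely, and
$$
\bar F_t=\int_0^t\pi_s(f_1)ds+\int_0^t\pi_s(f_2)dW_s-\int_0^t\Xi_s\lambda^0(s)^{-1}dM_s\qquad(t\ge0).
$$
\end{thm}

Thus $E\int_0^T|f_1|dt<\infty$ and $E(\int_0^T(f_2^2+f_3^2)dt)^{1/2}<\infty$ suffice. In \cite{Na}, $f_1$ and $f_3$ need a moment of order greater than four, and $f_2$ one of order greater than six.

The main difficulty is the existence of the intensity. We replace $K$ by a killing potential and prove estimates that do not depend on the potential. In place of the single frozen coefficient of \cite{FP,Ro}, we use a continually revised forecast of the future volatility. The revisions split into pieces of mean zero. Such a piece has no effect on a free Gaussian increment, and its effect on the killed process is bounded by a local capacity. Sections \ref{kernel} and \ref{hitting} contain these estimates, and Section \ref{measure} removes the drifts. Section \ref{representation} proves the representations by the innovation method \cite{FKK}, and Section \ref{example} proves Theorem \ref{sharp}.

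\section{Evaluation of killed kernels}\label{kernel}

Fix $\Lambda\ge1$ and a nonnegative $V\in C_b^\infty(\R^d)$. We write $\tau_V$ for the lifetime of a process killed at rate $V$. Constants $c,C$ depend on $d$ and $\Lambda$, and in Section \ref{hitting} also on $w$ and $T$. \emph{They never depend on $V$.}

For standard Brownian motion put $e_h(y)=E_y[e^{-\tau_V/h}]$. This function belongs to $C_b^\infty$, increases with $h$, and satisfies $0\le e_h\le1\wedge h\|V\|_\infty$. The Feynman--Kac formula gives
\begin{equation}\label{mu}
\mu_h:=V(1-e_h)=h^{-1}e_h-\tfrac12\Delta e_h .
\end{equation}
Let $\varrho(y)=\exp(-\sqrt{1+|y|^2})$, so that $|\nabla^i\varrho|\le C\varrho$ for $i\le2$. Our local capacity is
$$
\kappa_h(x)=h^{-d/2}\int\varrho\big((y-x)/\sqrt h\big)e_h(y)dy\le C.
$$
In this section we abbreviate $e=e_1$ and $\kappa=\kappa_1(0)$, and we put
$$
\langle u,f\rangle=\int uf\,dy,\qquad \|z\|_\pm^2=\int|z|^2\varrho^{\mp1}dy.
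$$

We allow complex coefficients in order to estimate derivatives by Cauchy's formula, as in analytic perturbation theory \cite{Ka}. On a time interval of length at most $2$, let $\alpha$ be a continuous real symmetric matrix function with $\Lambda^{-1}I\le\alpha\le\Lambda I$. Let $\eta$ be a continuous complex symmetric matrix function and $\gamma$ a continuous complex function, with $|\eta|,|\gamma|\le c_0$. Here $c_0=c_0(d,\Lambda)$ is small. Put
$$
\cL=\tfrac12(\alpha+\eta):\nabla^2,\qquad\widetilde V=(1+\gamma)V.
$$
Let $\sP$ be the solution operator of $\partial_sp=\cL p-\widetilde Vp$ across the interval, and let $\sP^0$ be the same operator with $V=0$. The kernel of $\sP^0$ is a complex Gaussian and obeys the usual Gaussian upper bounds. The Duhamel series shows that $\sP$ depends holomorphically on $(\eta,\gamma)$, with respect to the supremum norm. It also shows that $\sP$ preserves smoothness and exponential decay, which justifies the integrations by parts below. The transpose $\sP^\top$ is an operator of the same kind, with time reversed.

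\begin{prop}\label{energy}
Suppose that $|\nabla^iu|\le\varrho$ and $|\nabla^if|\le1$ for $i\le2$. Then

{\rm(1)} $\|\sP z\|_\pm\le C\|z\|_\pm$ for all $z$;

{\rm(2)} $\|(\sP-\sP^0)u\|_+^2+\|(\sP-\sP^0)f\|_-^2\le C\kappa$;

{\rm(3)} $|\langle(\sP-\sP^0)u,f\rangle|\le C\kappa$.
\end{prop}
{\it Proof.}
By (\ref{mu}),
$$
V(1-e)^2+\tfrac12|\nabla e|^2=e(1-e)-\tfrac12\Delta(e-e^2/2).
$$
Integration against $\varrho$ gives
\begin{equation}\label{cap}
\|e\|_-^2+\|\nabla e\|_-^2+\|V^{1/2}(1-e)\|_-^2\le C\kappa .
\end{equation}
Put $\en z_\pm^2=\|z\|_\pm^2+\|\nabla z\|_\pm^2+\|V^{1/2}z\|_\pm^2$, and let the time interval be $[0,l]$. Suppose that $\partial_sz=\cL z-\widetilde Vz+R$, where $|\langle R_s,\psi\rangle|\le A\en\psi_\mp$ for all $\psi$. Multiply by $\varrho^{\mp1}\bar z$, integrate and take real parts. Ellipticity, the bounds $\mathrm{Re}\,\widetilde V\ge V/2$ and $|\nabla\varrho|\le\varrho$, and Gronwall's inequality give
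\begin{equation}\label{gron}
\sup_s\|z_s\|_\pm^2+\int_0^l\en{z_s}_\pm^2ds\le C(\|z_0\|_\pm^2+A^2).
\end{equation}
The case $R=0$ is (1).

Let $u_s$ and $p_s$ be the free and the killed solutions starting from $u$. Then $|\nabla^iu_s|\le C\varrho$ for $i\le2$. The function $z_s=p_s-(1-e)u_s$ satisfies the above equation with
$$
z_0=eu,\qquad R=-\cL(eu_s)+e\cL u_s-\widetilde V(1-e)u_s .
$$
By (\ref{cap}), we can use (\ref{gron}) with the upper signs and $\|z_0\|_+^2+A^2\le C\kappa$. Hence $y_s=u_s-p_s=eu_s-z_s$ satisfies
\begin{equation}\label{ybound}
\sup_s\|y_s\|_+^2+\int_0^l(\|\nabla y_s\|_+^2+\|V^{1/2}p_s\|_+^2)ds\le C\kappa .
\end{equation}
The same computation with the lower signs applies to $f$. This proves (2).

Let $\partial_sf_s+\cL f_s=0$ and $f_l=f$, so that $|\nabla^if_s|\le C$ for $i\le2$. We have $\partial_sy-\cL y=\widetilde Vp$ and $y_0=0$. Therefore $\langle y_l,f\rangle=\int_0^l\langle\widetilde Vp_s,f_s\rangle ds$. Write $f_s=(1-e)f_s+ef_s$, and use the equation for $y$ in the second part. We obtain
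\begin{align*}
\langle y_l,f\rangle={}&\int_0^l\langle\widetilde Vp_s,(1-e)f_s\rangle ds+\langle y_l,ef\rangle\\
&+\int_0^l\Big(\langle y_s,e\cL f_s\rangle+\tfrac12\langle(\alpha+\eta)\nabla y_s,\nabla(ef_s)\rangle\Big)ds.
\end{align*}
Each term is at most $C\kappa$ in modulus, by the Cauchy--Schwarz inequality, (\ref{cap}) and (\ref{ybound}).
\qed

Now let $\alpha$ be real, symmetric and continuous on $[0,\infty)$, and $C^1$ on $(0,\infty)$. Assume that $\Lambda^{-1}I\le\alpha\le\Lambda I$ and $r|\alpha'(r)|\le\Lambda$. Under $E_x^\alpha$, let $\xi_r=x+\int_0^r\alpha(s)^{1/2}dB_s$ be killed at rate $V$.

\begin{prop}\label{sens}
{\rm(1)} The density of $\tau_V$ at $r\in(0,\infty)$ is at most $C/r$.

{\rm(2)} Let $\zeta$ be a real symmetric $C^1$ matrix function supported in $[3h,4h]$, with $\int\zeta\,dr=0$ and $|\zeta|+h|\zeta'|\le1$. For every Borel function $\phi$ with $|\phi|\le1$ and $\phi(\infty)=0$,
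$$
\Big|\frac d{d\varepsilon}E_x^{\alpha+\varepsilon\zeta}[\phi(\tau_V)]\Big|_{\varepsilon=0}\le C\kappa_h(x).
$$
\end{prop}
{\it Proof.}
By translation and Brownian scaling we may take $x=0$ and $h=1$, and prove (1) only for $r\in[3,4]$. Let $k_s(y)$ be the probability of being killed during $[s,s+1]$, starting from $y$ at time $s$. Proposition \ref{energy}(3), applied to $\varrho$ and $1$, gives
\begin{equation}\label{kill}
\int\varrho\,k_s\,dy\le C\kappa .
\end{equation}
Let $p_s$ be the killed density at time $s$, and let $u$ be the free evolution of $p_1$ from time $1$ to time $2$. Since $p_1\le C\varrho$, we have $|\nabla^iu|\le C\varrho$ for $i\le2$. The function $z=u-p_2$ satisfies
$$
0\le z\le C\varrho,\qquad\int z\,dy=\langle p_1,k_1\rangle\le C\kappa,\qquad\|z\|_+^2\le C\kappa .
$$

Let $\sP$ act across $[2,r]$, where $3\le r\le4$, with a perturbation $(\eta,\gamma)$ as above. Suppose that $|\nabla^if|\le C$ for $i\le2$, and that $|j|\le2$ and $\int\varrho|j|\,dy\le C\kappa$. Then $\|j\|_-^2\le C\kappa$, and we claim that
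\begin{equation}\label{key}
|\langle\sP p_2,f+j\rangle-\langle\sP^0u,f\rangle|\le C\kappa .
\end{equation}
Indeed, the difference equals
\begin{align*}
&\langle(\sP-\sP^0)u,f\rangle+\langle(\sP-\sP^0)u,j\rangle+\langle\sP^0u,j\rangle\\
&\qquad-\langle z,(\sP^0)^\top f\rangle-\langle z,(\sP-\sP^0)^\top f\rangle-\langle\sP z,j\rangle .
\end{align*}
The third and fourth terms are estimated by the $L^1$ bounds on $j$ and $z$. The others are estimated by Proposition \ref{energy}.

Put $S_r(\eta,\gamma)=\langle\sP p_2,1\rangle$. With $f=1$ and $j=0$, (\ref{key}) says that $S_r$ differs from the constant $\int u\,dy$ by at most $C\kappa$. Cauchy's estimates give
$$
\|DS_r\|+\|D^2S_r\|\le C\kappa\qquad\text{for }|\eta|,|\gamma|\le c_0/2.
$$
Choose a smooth $\chi$ equal to $0$ on $[0,2]$ and to $1$ on $[3,\infty)$. The time change $s\mapsto s+\delta\chi(s)$ turns survival up to $r+\delta$ into survival up to $r$ with perturbed coefficients. Differentiating at $\delta=0$, we find that the density of $\tau_V$ for the covariance $\alpha+\varepsilon\zeta$ is
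$$
\ell_\varepsilon(r)=-DS_r(\varepsilon\zeta,0)\big[\big((\chi(\alpha+\varepsilon\zeta))',\chi'\big)\big].
$$
Hence $\ell_0(r)+|\partial_\varepsilon\ell_\varepsilon(r)|_{\varepsilon=0}\le C\kappa$ on $[3,4]$. This proves (1), and it bounds the contribution of $\{3\le\tau_V\le4\}$ to (2). The contribution of $\{\tau_V<3\}$ does not depend on $\varepsilon$.

Let $v_s(y)$ be the expectation of $\phi(\tau_V)$ when the process is alive at $y$ at time $s$. The remaining contribution is $\langle\sP p_2,v_4\rangle$, with $r=4$ and $(\eta,\gamma)=(\varepsilon\zeta,0)$. Let $f$ be the free backward evolution of $v_5$ from time $5$ to time $4$. Then $|\nabla^if|\le C$ and $|v_4-f|\le2k_4$. By (\ref{kill}), we can apply (\ref{key}) with $j=v_4-f$ for all complex $|\varepsilon|\le c_0$. The operator $\sP^0$ depends only on the integral of the covariance, so it does not depend on $\varepsilon$. Cauchy's estimate now completes the proof.
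\qed

\section{Evaluation of the hitting time}\label{hitting}

In this section $X-X_0$ is a continuous martingale for some filtration $\{\cH_t\}$ satisfying the usual conditions, and $d\langle X\rangle_t=a_tdt$. We assume (A2) and
\begin{equation}\label{uniform}
\Lambda^{-1}I\le a_t\le\Lambda I,\qquad|a_t-a_s|\le\Lambda w(|t-s|).
\end{equation}
Put $Z_t=\exp(-\int_0^tV(X_s)ds)$, and put $a_t=a_0$ for $t<0$. Fix a probability density $\theta\in C_c^\infty((0,1))$ and define
\begin{gather*}
\alpha_t(r)=\int\theta(s)a_{t-rs}ds,\qquad\sA_t(r)=\int_0^r\alpha_t(s)ds,\\
\Gamma_t(r)=\int\theta(s)(1+s^{-1})(a_t-a_{t-rs})ds .
\end{gather*}
The matrix $\alpha_t(r)$ is the forecast of $a_{t+r}$ made at time $t$. It is $\cH_t$-measurable, and $\alpha_t(0)=a_t$. Since $\sA_t(r)=\int\theta(s)s^{-1}\int_{t-rs}^ta_u\,du\,ds$, we have
\begin{equation}\label{rev}
\Gamma_t(r)=\partial_t\sA_t(r)+a_t-\alpha_t(r),\qquad\partial_r\Gamma_t=(\partial_t-\partial_r)\alpha_t .
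\end{equation}
Substitute $u=t-rs$ and differentiate the kernels. Their derivatives have integral zero, so $a_u$ may be replaced by $a_u-a_t$. This gives
\begin{equation}\label{revbound}
r|\partial_r\alpha_t(r)|+\sum_{i=0}^2r^i|\partial_r^i\Gamma_t(r)|\le Cw(r).
\end{equation}
In particular, Proposition \ref{sens} applies to $\alpha_t$ with a larger $\Lambda$. Below we apply It\^o's formula to adapted random functions that are $C^1$ in $t$ and $C^2$ in $x$.

\begin{prop}\label{occ}
For all $h>0$, we have $E\int_0^TZ_t\kappa_h(X_t)dt\le Ch$.
\end{prop}
{\it Proof.}
Let $O(h)$ be the left side divided by $h$, and let $O^*=\sup_hO(h)$. Then $O(h)\le CT/h$ and $O^*\le CT\|V\|_\infty<\infty$.

Write $g_{\sA}$ for the centered Gaussian density with covariance $\sA$. Put $g_r=g_{rI}$ and $G_s=\int_0^\infty e^{-r/s}g_rdr$. With $l=8\Lambda h$, define
$$
\Psi(t,x)=\int_0^\infty e^{-r/l}(g_{\sA_t(r)}*\mu_h)(x)dr .
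$$
Since $cg_{r/\Lambda}\le g_{\sA_t(r)}\le Cg_{\Lambda r}$, we have $cG_{8h}*\mu_h\le\Psi\le CG_{\Lambda l}*\mu_h$. By (\ref{mu}),
$$
G_s*\mu_h=e_h+(h^{-1}-s^{-1})G_s*e_h .
$$
Also $G_8\ge c\varrho$, since $G_8$ is positive and decays at the exponential rate $1/2$. By scaling, we obtain
\begin{equation}\label{Psi}
c\kappa_h\le\Psi\le C.
\end{equation}
By (\ref{rev}) and an integration by parts in $r$,
\begin{gather*}
(\partial_t+\tfrac12a_t:\nabla^2)\Psi=-\mu_h+l^{-1}\Psi+R,\\
R=\tfrac12\int_0^\infty e^{-r/l}\,\Gamma_t(r):\nabla^2g_{\sA_t(r)}*\mu_h\,dr .
\end{gather*}
We have $|\nabla^2g_{\sA_t(r)}|\le Cr^{-1}g_{2\Lambda r}$ and
$$
g_{2\Lambda r}*\mu_h\le C(r^{-1}+h^{-1})\kappa_r .
$$
For $r\ge h$, the latter follows from (\ref{mu}) and $e_h\le e_r$, by moving $\Delta$ onto the Gaussian. For $r<h$, it follows from $\mu_h\le\mu_r$ and the previous case.

Apply It\^o's formula to $Z_t\Psi(t,X_t)$. Using $\mu_h\le V$, $\int_0^TZ_tV(X_t)dt\le1$, (\ref{revbound}) and (\ref{Psi}), we get
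$$
O(h)\le C+CO^*\int_0^\infty e^{-r/l}\Big(1+\frac rh\Big)\frac{w(r)}r\,dr .
$$
By (A2), the integral tends to zero as $h\downarrow0$. Thus there is an $h_0$, independent of $V$, such that $O(h)\le C+O^*/2$ for $h\le h_0$. It follows that $O^*\le 2C+CT/h_0$.
\qed

Let $\nu(dr;x,a)$ be the law of the hitting time of $K$ for Brownian motion with covariance $a$, started at $x\notin K$. Put $\bar w(h)=\int_0^{2h}w(r)r^{-1}dr$. The following estimate is uniform in $K$.

\begin{prop}\label{compare}
The measure $\nu(\cdot\,;x,a)$ is absolutely continuous on $(0,\infty)$. Let $0<h\le1$. Let $\phi_t(r)$ be jointly measurable, $\cH_t$-predictable in $(t,\omega)$, bounded by $1$, and zero unless $0<r<h$. Then
$$
\Big|E\int_0^T1_{\{t<\tau\}}\Big(\phi_t(\tau-t)-\int\phi_t(r)\nu(dr;X_t,a_t)\Big)dt\Big|\le Ch\,\bar w(h).
$$
\end{prop}
{\it Proof.}
The expression is a difference of integrals of $\phi$ against two finite measures. By density, we may therefore assume that $\phi$ is continuous in $r$, with compact support in $(0,h)$.

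First we work with the potential $V$. Fix $t_0\in[0,T]$, and put $t_1=t_0+h$ and $\phi(s)=\phi_{t_0}(s-t_0)$. In the definition of the forecast, replace $a_t$ by $a_{t_0}$ for $t<t_0$. This preserves (\ref{rev}) and (\ref{revbound}), and it makes $\alpha_{t_0}\equiv a_{t_0}$. For $t_0\le t\le s\le t_1$, let $v^t(s,x)$ be the bounded solution of
$$
\partial_sv+\tfrac12\alpha_t(s-t):\nabla^2v-Vv+V\phi(s)=0,\qquad v(t_1,\cdot)=0 .
$$
Its space derivatives are bounded, with bounds that may depend on $V$. Put
$$
\mathcal U(t,x)=v^t(t,x)=E_x^{\alpha_t}[\phi(t+\tau_V)],
$$
where $\alpha_t$ and $\phi$ are held fixed in the expectation. By Duhamel's formula, the derivative of this expectation in a direction $\zeta$ of the covariance is
$$
\mathcal D_t(x;\zeta)=\tfrac12\int_0^{t_1-t}E_x^{\alpha_t}\big[1_{\{\tau_V>r\}}\zeta(r):\nabla^2v^t(t+r,\xi_r)\big]dr .
$$
This is a continuous linear functional of $\zeta\in L^1(0,h)$.

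By (\ref{rev}), (\ref{revbound}) and (A2),
$$
\delta^{-1}1_{\{r>\delta\}}\big(\alpha_{t+\delta}(r-\delta)-\alpha_t(r)\big)\longrightarrow\partial_r\Gamma_t(r)\quad\text{in }L^1(0,h)
$$
as $\delta\downarrow0$, and the limit is continuous in $t$ as an element of $L^1(0,h)$. Split $\mathcal U(t+\delta,x)-\mathcal U(t,x)$ by adding and subtracting $v^t(t+\delta,x)$. Apply Duhamel's formula to $v^{t+\delta}-v^t$, and the equation for $v^t$ to the other difference. We find that $\mathcal U$ is $C^1$ in $t$ and that
\begin{equation}\label{Ueq}
\partial_t\mathcal U+\tfrac12a_t:\nabla^2\mathcal U-V\mathcal U+V\phi=\mathcal D_t(x;\partial_r\Gamma_t).
\end{equation}

Choose $\psi\in C_c^\infty((3,4))$ with $\int\psi(s)s^{-1}ds=1$, and put $\zeta_l(r)=\partial_r(\Gamma_t(r)\psi(r/l))$. Each $\zeta_l$ has integral zero and support in $[3l,4l]$, and $|\zeta_l|+l|\zeta_l'|\le Cw(4l)/l$. Moreover,
$$
\partial_r\Gamma_t=\int_0^{h/3}\zeta_l\,\frac{dl}l\quad\text{in }L^1(0,h).
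$$
Proposition \ref{sens}(2) therefore gives
$$
|\mathcal D_t(x;\partial_r\Gamma_t)|\le C\int_0^{h/3}\frac{w(4l)}{l^2}\kappa_l(x)dl .
$$
By It\^o's formula and (\ref{Ueq}),
\begin{align*}
&\Big|E\Big[\int_{t_0}^{t_1}\phi(t)(-dZ_t)-Z_{t_0}E_{X_{t_0}}^{a_{t_0}}[\phi(t_0+\tau_V)]\Big]\Big|\\
&\qquad\le C\int_0^{h/3}\frac{w(4l)}{l^2}\,E\int_{t_0}^{t_0+h}Z_t\kappa_l(X_t)dt\,dl .
\end{align*}
By Proposition \ref{occ} with horizon $T+1$, the integral of the right side over $t_0\in[0,T]$ is at most $Ch\bar w(h)$.

Finally, take $V=i\psi_n$, where $\psi_n\in C_b^\infty$ is nonnegative, equals $1$ on $K$, and vanishes outside the $1/n$-neighborhood of $K$. Let $i\to\infty$ and then $n\to\infty$. Along any continuous path $\xi$ starting outside $K$, the function $\exp(-\int_0^sV(\xi_u)du)$ tends to $1$ before the hitting time of $K$ and to $0$ after it. Bounded convergence gives the stated inequality. The same limit in Proposition \ref{sens}(1) gives $\nu(dr;x,a)\le Cr^{-1}dr$.
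\qed

\begin{prop}\label{null}
Let $A\subset\Omega\times(0,T]$ be $\cH_0\otimes\mathrm{Borel}$ measurable, and suppose that almost all its sections are Lebesgue null. Then $P[(\omega,\tau)\in A]=0$.
\end{prop}
{\it Proof.}
Take $\phi_t(r)=1_A(\omega,t+r)1_{(h/2,h)}(r)$ in Proposition \ref{compare}. The integral against $\nu$ vanishes, so $P[(\omega,\tau)\in A,\ \tau\ge h]\le C\bar w(h)$. Let $h\downarrow0$.
\qed

\section{Equivalent probability measures}\label{measure}

We now assume (A1)--(A3) and fix $F\in\Sigma$. Put
$$
\rho_t=\exp\Big(\int_0^ta_s^{-1/2}b_s\cdot dB_s+\int_0^t\beta_s\cdot dW_s+\frac12\int_0^t(|a_s^{-1/2}b_s|^2+|\beta_s|^2)ds\Big).
$$
Let $R_n$ be the minimum of $n$ and the infimum of the times $t$ at which one of
$$
|a_t|,\quad|a_t^{-1}|,\quad\sup_{s<s'\le t}\frac{|a_{s'}-a_s|}{w(s'-s)},\quad\int_0^t(|b_s|^2+|\beta_s|^2)ds,\quad|F_t|,\quad\rho_t
$$
exceeds $n$. These are stopping times, and $R_n\uparrow\infty$. By Novikov's criterion, $dQ_n=\rho_{R_n}^{-1}dP$ defines an equivalent probability measure. Under $Q_n$, the pair
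$$
B^n_t=B_t+\int_0^{t\wedge R_n}a_s^{-1/2}b_sds,\qquad Y^n_t=W_t+\int_0^{t\wedge R_n}\beta_sds
$$
is a $\cB_t$-Brownian motion. Put $a^n_t=a_{t\wedge R_n}$ on $\{R_n>0\}$, and $a^n_t=I$ otherwise. Then $a^n$ satisfies (\ref{uniform}). Let $X^n=X_0+\int(a^n)^{1/2}dB^n$, and let $\tau^n$ be its hitting time of $K$. The pairs $(X^n,Y^n)$ and $(X,Y)$ agree up to $R_n$.

The next proposition contains Theorem \ref{main}(1).

\begin{prop}\label{prp}
There is an $\cF_t$-predictable $\lambda\ge0$ such that $M=N-\int\lambda\,dt$ is a martingale. Every $\cF_t$-local martingale starting at zero is a sum of stochastic integrals with respect to $\widehat W$ and $M$. A process $J(G)$ satisfying {\rm(\ref{J})} exists for every measurable process $G$ such that $E[|G_\tau|1_{\{\tau\le T\}}]<\infty$ for all $T$.
\end{prop}
{\it Proof.}
Let $Q^*$ be the law of $(Y,N)$ when $Y$ is a Brownian motion and $\tau$ is an independent exponential variable of mean one. We show that on each interval $[0,T]$ the law of $(Y,N)$ under $P$ is absolutely continuous with respect to $Q^*$.

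Under $Q_n$, the $\sigma$-field $\cB_t$, the increments of $B^n$ after $t$, and the increments of $Y^n$ after $t$ are mutually independent. Hence $B^n$ remains a Brownian motion in the usual augmentation $\cH_t$ of $\cB_t\vee\sigma(Y^n_s;s\ge0)$. Let $A\subset C([0,T];\R^m)\times(0,T]$ be null for the product of Wiener and Lebesgue measure. Proposition \ref{null} gives $Q_n[(Y^n,\tau^n)\in A]=0$. Restricting to $\{R_n>T\}$ and letting $n\to\infty$, we get $P[(Y,\tau)\in A]=0$. In the same way, the law of $Y$ on $[0,T]$ charges no Wiener null set. This deals with $\{\tau>T\}$ and proves the absolute continuity.

Under $Q^*$, the compensator of $N$ is $t\wedge\tau$, and every local martingale is represented by $Y$ and $N_t-t\wedge\tau$; see \cite{Ku}. We use two facts on a locally absolutely continuous change of measure \cite[Theorems III.3.24 and III.5.24]{JS}. The new compensator of the jump measure of a semimartingale is absolutely continuous with respect to the old one. Also, if all local martingales are represented by the continuous martingale part and the compensated jump measure of that semimartingale, then the same holds under the new measure. Applied to $(Y,N)$, these facts prove the first two assertions.

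On the predictable $\sigma$-field, the signed measure $H\mapsto E[H_\tau G_\tau1_{\{\tau\le T\}}]$ is absolutely continuous with respect to $H\mapsto E[H_\tau1_{\{\tau\le T\}}]=E\int_0^TH_t\lambda_tdt$. Its density, multiplied by $\lambda$, is $J(G)$.
\qed

The following gives the inner limit in Theorem \ref{main}(3).

\begin{prop}\label{formula}
Let $J^n=J(F1_{(0,R_n]})$. As $h\downarrow0$,
$$
h^{-1}E[1_{\{t<\tau\wedge R_n\}}F_tk(h,X_t,a_t)|\cF_t]\longrightarrow J_t^n\quad\text{in }L^1([0,T]\times\Omega).
$$
\end{prop}
{\it Proof.}
Let $H$ be $\cF_t$-predictable, bounded by $1$ and zero outside $(0,T]$. All terms $o(1)$ below are uniform in $H$. The process $G=\rho F1_{(0,R_n]}$ is left continuous and bounded by $n^2$. Apply Proposition \ref{compare} under $Q_n$, with $\cH_t=\cB_t$ and $\phi_t(r)=n^{-2}H_tG_t1_{(0,h)}(r)$. Then use bounded convergence and (\ref{J}). We get
\begin{align*}
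\frac1hE\int_0^{\tau\wedge R_n}H_tF_tk(h,X_t,a_t)dt
&=E^{Q_n}\Big[1_{\{\tau^n<\infty\}}\frac1h\int_{\tau^n-h}^{\tau^n}H_tG_tdt\Big]+o(1)\\
&=E\Big[F_\tau1_{\{\tau\le R_n\}}\frac1h\int_{\tau-h}^\tau H_tdt\Big]+o(1)\\
&=E\int_0^TH_t\Big(\frac1h\int_t^{t+h}J^n_sds\Big)dt+o(1).
\end{align*}
Translations are continuous in $L^1$, so this equals $E\int_0^TH_tJ_t^ndt+o(1)$. Take the supremum over $H$ of the difference.
\qed

Since $E\int_0^T|J_t^n-J_t(F)|dt\le E[|F_\tau|1_{\{R_n<\tau\le T\}}]\to0$, Theorem \ref{main}(3) follows.

\section{Representation theorems}\label{representation}

First, we prove Theorem \ref{main}(2). We use the following elementary fact. If $G-\int c\,ds$ is a $\cB_t$-martingale and $E\int_0^T|c_s|ds<\infty$ for all $T$, then $\pi(G)-\int\pi(c)ds$ is an $\cF_t$-martingale. Together with Proposition \ref{prp}, it gives predictable processes $u,v$ such that
\begin{equation}\label{rep}
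d\bar F=\pi(f_1)dt+u\cdot d\widehat W+v\,dM .
\end{equation}
Davis' inequality shows that $E\int_0^T|f_2|dt\le\sqrt T\,E\langle L\rangle_T^{1/2}<\infty$. Also $\sup_{t\le T}|F_t|$ is integrable.

Let $S$ be the first time that $|Y|$ reaches a given level, and let $Y^S$ be the stopped process. The stochastic integrals in the product formula for $FY^S$ are martingales, again by Davis' inequality. Projection shows that $\bar FY^S$ has drift
$$
Y^S\pi(f_1)+1_{[0,S]}\pi(f_2+\beta F).
$$
The product formula and (\ref{rep}) give the drift $Y^S\pi(f_1)+1_{[0,S]}(\bar F\pi(\beta)+u)$. Letting the level tend to infinity, we obtain $u=\pi(f_2+\beta F)-\pi(\beta)\bar F$ almost everywhere.

Next, $F_tN_t=\int_0^tN_{s-}dF_s+F_\tau N_t$. By projection and (\ref{J}), the process $\bar FN$ has drift $N\pi(f_1)+J(F)$. By (\ref{rep}), we have $d(\bar FN)=N_-d\bar F+(\bar F_-+v)dN$, whose drift is $N\pi(f_1)+(\bar F_-+v)\lambda$. Hence $v=J(F)/\lambda-\bar F_-$ almost everywhere for $\lambda\,dt\,dP$. This determines $\int v\,dM$ and completes the proof of Theorem \ref{main}.
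\qed

Second, we prove Theorem \ref{brown}. Here $\tau$ is independent of $W$ and has density $q\lambda^0$, and $\lambda_t=1_{\{t\le\tau\}}\lambda^0(t)$. We use jointly measurable versions of all quantities that depend on a parameter. The case $K=\emptyset$ of Theorem \ref{main}(2) says that
\begin{equation}\label{proj}
E[F_s|\cG_s]=EF_0+\int_0^sE[f_1(u)|\cG_u]du+\int_0^sE[f_2(u)|\cG_u]dW_u
\end{equation}
for every element $F$ of $\Sigma$. Fix $t$. The processes
$$
D_s=-1_{\{\tau>s\}}\partial_xg(t-s,X_s),\qquad D'_s=1_{\{\tau>s\}}(2\Phi(t-s,X_s)-1)
$$
are continuous martingales on $[0,t)$, with
$$
dD_s=-1_{\{\tau>s\}}\partial_x^2g(t-s,X_s)dB_s,\qquad dD'_s=2\cdot1_{\{\tau>s\}}g(t-s,X_s)dB_s.
$$
On compact subintervals of $[0,t)$, both $D$ and its integrand are bounded. The martingale $D'$ is bounded and has limit $1_{\{\tau>t\}}$. By Fefferman's inequality, $\langle D',L\rangle$ has integrable variation on $[0,t]$. We may therefore apply (\ref{proj}) to $DF$ and to $D'F$. For $s<t$, this gives
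\begin{align}
E[D_sF_s|\cG_s]={}&-\int_0^s\{H^{(1)}(t,u;f_1)+H^{(2)}(t,u;f_3)\}du\nonumber\\
&-\int_0^sH^{(1)}(t,u;f_2)dW_u,\label{at}\\
E[1_{\{\tau>t\}}F_t|\cG_t]={}&\int_0^t\{U(t,u;f_1)+2H^{(0)}(t,u;f_3)\}du\nonumber\\
&+\int_0^tU(t,u;f_2)dW_u.\label{before}
\end{align}

Since $B$ is a Brownian motion for $\cB_s\vee\cG_\infty$, the variable $D_s$ is the conditional density of $\tau$ at $t$ given that $\sigma$-field. Also $E[D_sF_s|\cG_s]=E[D_sF_s|\cG_\infty]$. Thus, for almost every $(t,\omega)$ and every rational $s<t$,
\begin{equation}\label{cond}
E[D_sF_s|\cG_s]=q(t)\lambda^0(t)E[F_s|\tau=t,W].
\end{equation}
On the right we use a regular conditional law of the continuous path $F$. By dominated convergence, the right side is continuous in $s\in[0,t]$ for almost every $(t,\omega)$. Hence the right side of (\ref{at}) converges as $s\uparrow t$. Its limit is $q(t)\lambda^0(t)\Theta_t$, where $\Theta_t=E[F_t|\tau=t,W]$.

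Apply this separately to $\int|f_1|ds$, $\int f_2dW$ and $\int f_3dB$, which all belong to $\Sigma$. The first case gives absolute integrability of $H^{(1)}(t,\cdot\,;f_1)$, because $\partial_xg<0$ for $x>0$. The second gives square integrability of $H^{(1)}(t,\cdot\,;f_2)$, because a convergent continuous local martingale has finite quadratic variation. The third gives the limit in $\bar H$. So all terms of $\Xi_t$ exist.

By (\ref{cond}), $\Theta$ has a $\cG_t$-predictable version. Since $\Theta_\tau=E[F_\tau|\tau,W]$ on each $\{\tau\le T\}$, we have $J(F)=\lambda\Theta$. On $\{\tau>t\}$, the variable $\bar F_t$ is the left side of (\ref{before}) divided by $q(t)$. Therefore $\Theta_t-\bar F_{t-}=-\Xi_t/\lambda^0(t)$ almost everywhere on $\{t\le\tau\}$. Theorem \ref{main}(2) now gives the formula.
\qed

\section{A model without intensity}\label{example}

Fabes and Kenig \cite{FK} showed that continuous coefficients can produce singular parabolic measures. To reach every modulus allowed in Theorem \ref{sharp}, we use the freedom to choose $K$. We combine the radial operators of Gilbarg and Serrin \cite{GS}, the coated spheres of Hashin \cite{Ha}, and small obstacles as in Cioranescu and Murat \cite{CM}.

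Let $d=3$, and let $w$ be as in Theorem \ref{sharp}. Put $\epsilon(s)=w(s^3)/10$. Then $\epsilon$ is nondecreasing, $\epsilon(s)/s$ is nonincreasing, and $\int_0^1\epsilon(s)s^{-1}ds=\infty$.

We recall Krylov's estimate \cite[Chapter 2]{KrB}. For a continuous martingale with $I/2\le a\le2I$, the expected time spent in a set $A$ before leaving a unit ball $O$ is at most $C|A\cap O|^{1/3}$. It\^o's formula also holds for this process and $C^1$ functions with locally Lipschitz gradient. Applying the estimate between successive exits from unit balls, we obtain, for every $\mathbf Z^3$-periodic set $A$,
\begin{equation}\label{krylov}
E\int_0^11_A(X_t)dt\le C|A\cap[0,1)^3|^{1/3}.
\end{equation}

\begin{lemma}\label{targets}
Let $0<\vartheta,\eta<1/10$, and let $1/\delta$ be a sufficiently large integer. There are a smooth $\mathbf Z^3$-periodic field $A$ of symmetric trace-free matrices and a periodic family of closed balls, called targets, with the following properties.

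{\rm(1)} $A=0$ on the targets, $|A|\le\epsilon(\delta)$, and $|A(x)-A(y)|\le C\epsilon(|x-y|)$ with an absolute constant $C$.

{\rm(2)} There are finitely many targets in each period, and the sum of their radii is at most $\eta$.

{\rm(3)} For the diffusion with generator $\cL=\frac12(I+A):\nabla^2$, the hitting time $T$ of the targets satisfies $E_x[T\wedge1]\le5\vartheta$ for all $x$.
\end{lemma}
{\it Proof.}
First, we treat one shell. Fix a nonzero $\psi\in C_c^\infty((1/2,1))$ with $0\le\psi\le1$, and put
$$
A_0(y)=\tfrac12\psi(|y|)\big(3yy^\top/|y|^2-I\big).
$$
For a radial function $f$ and $s=|y|$,
$$
(I+\varepsilon A_0):\nabla^2f=(1+\varepsilon\psi)f''+(2-\varepsilon\psi)f'/s .
$$
For $0\le\varepsilon\le1/10$, set
$$
\theta_\varepsilon(s)=\exp\Big(-\int_s^1\frac{3\varepsilon\psi(u)}{(1+\varepsilon\psi(u))u}du\Big),\qquad\theta_\varepsilon=\theta_\varepsilon(1/2)\le e^{-c\varepsilon}.
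$$
Let $f_\varepsilon$ be the radial $C^1$ function that vanishes for $s\ge1$ and satisfies
$$
f_\varepsilon'(s)=\tfrac23(s-s^{-2}\theta_\varepsilon(s))\ \text{ on }[1/2,1],\qquad f_\varepsilon'(s)=\tfrac23(1-8\theta_\varepsilon)s\ \text{ on }[0,1/2].
$$
Then $|f_\varepsilon|\le C$. Suppose that $a=I+\varepsilon A_0$ on $\{1/2<s<1\}$ and that $a$ has trace $3$ on $\{s<1/2\}$. Direct differentiation gives
\begin{equation}\label{shell}
\tfrac12a:\nabla^2f_\varepsilon=1_{\{s<1\}}-8\theta_\varepsilon1_{\{s<1/2\}}\quad\text{a.e.}
\end{equation}

Second, we nest the shells. The cells of generation zero are the cubes of the grid $\delta\mathbf Z^3$, each with weight $1$. Let $Q$ be a cell with weight $m_Q$ and inscribed ball $O(z_Q,R_Q)$. Its children are the maximal dyadic subcubes of side at most $R_Q/4$ that lie in $Q\setminus O(z_Q,R_Q)$ or in $O(z_Q,R_Q/2)$. We call these outer and inner children. They fill the two sets up to null sets. Give the outer children weight $m_Q$, and the inner children weight $8\theta_{\epsilon(R_Q)}m_Q$. The quantity $m_QR_Q^2$ decreases by a factor of at least $8$ in each generation.

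Let $\mathcal M_n$ be the sum of $m_Q|Q|$ over the cells of generation $n$ in $[0,1]^3$. We claim that $\mathcal M_n\to0$. Descend at random, choosing an outer child $Q'$ with probability $|Q'|/|Q|$ and an inner child with probability $8|Q'|/|Q|$. These probabilities sum to one. Let $R_i$ be the successive radii, and let $\iota_i$ be the indicator that the step from generation $i$ is inner. Then
$$
\mathcal M_n=E\prod_{i<n}\theta_{\epsilon(R_i)}^{\iota_i}\le E\exp\Big(-c\sum_{i<n}\iota_i\epsilon(R_i)\Big).
$$
The pairs $(\iota_i,R_{i+1}/R_i)$ are independent and identically distributed, and $P[\iota_i=1]=\pi/6$. Children of relative side $2^{-j}$ occupy relative volume at most $C2^{-j}$, so $E\log(R_i/R_{i+1})<\infty$. By the law of large numbers, $R_i\ge e^{-Ci}$ for all large $i$. Since $\sum_i\epsilon(e^{-Ci})=\infty$, the independent series $\sum_i\iota_i\epsilon(e^{-Ci})$ diverges almost surely. This proves the claim.

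Third, we place the targets. Choose $n$ with $\mathcal M_n\le\eta\vartheta$. By Vitali's theorem, fill each cell of generation $n$ with disjoint balls, up to a null set. These terminal balls inherit the weight of the cell. Keep all cells of generation zero. Then, periodically, keep finitely many children of each kept cell, and finitely many terminal balls in each kept cell of generation $n$. Let $\mathcal E$ be the union of the discarded cells and balls. Its volume in one period can be made arbitrarily small.

In a kept terminal ball of radius $R$ and weight $m$, place a concentric target of radius $r=mR^3/\vartheta$. Since $mR^2\le\delta^2$, we have $r<R$ when $\delta$ is small. The sum of the radii in one period is at most $\mathcal M_n/\vartheta$, which proves (2). Put
$$
A(x)=\sum_Q\epsilon(R_Q)A_0\big((x-z_Q)/R_Q\big),
$$
where $Q$ runs over the kept cells of generation less than $n$. The summands have disjoint supports, which avoid the terminal balls. Also $\epsilon(R)(1\wedge s/R)\le\epsilon(s)$. This proves (1).

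Finally, let $f$ be the sum of two families of functions. For each of the above cells, take $m_QR_Q^2f_{\epsilon(R_Q)}((x-z_Q)/R_Q)$. For each kept terminal ball, take
$$
m\Big(\frac{s^2}3+\frac{2R^3}{3s}-R^2\Big)1_{\{s<R\}},
$$
where $s$ is the distance to its center. Outside the target, this last function is $C^1$, lies between $0$ and $\vartheta$, and is mapped by $\cL$ to $m1_{\{s<R\}}$. By (\ref{shell}), the function attached to a cell $Q$ is mapped to $m_Q1_Q-\sum_{Q'}m_{Q'}1_{Q'}$, where the sum is over all its children. These terms telescope. Outside the targets, for small $\delta$, we obtain
$$
|f|\le C\delta^2+\vartheta\le2\vartheta,\qquad\cL f\ge1-8^n1_{\mathcal E}\quad\text{a.e.}
$$
It\^o's formula gives $E_x[T\wedge1]\le4\vartheta+8^nE_x\int_0^11_{\mathcal E}(X_t)dt$. By (\ref{krylov}), property (3) holds once $\mathcal E$ is small enough.
\qed

We now prove Theorem \ref{sharp}. Put $X_0=0$ and $T_0=0$. Suppose that $X$ has been constructed up to a stopping time $T_{j-1}$, with $I/2\le a\le2I$. Let $r_{j-1}^*$ be the smallest target radius used so far, and put $r_0^*=l_0=1$.

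Choose $0<D_j\le l_{j-1}/4$ so small that any continuous martingale with $a\le2I$ moves more than $2^{-j}r^*_{j-1}$ within time $2D_j$ with probability at most $2^{-j}/100$. Put
$$
l_j=2^{-j}D_j,\qquad\vartheta_j=2^{-j}l_j/1000 .
$$
Apply Lemma \ref{targets} with $\vartheta_j$, a small $\eta_j$, and a $\delta_j$ such that $\epsilon(\delta_j)\le w(\vartheta_j)$. Let $A_j$ be the resulting field. Let $K_j$ be the union of the closed balls obtained by doubling the radii of the targets.

We translate $A_j$, the targets and $K_j$ by a common nonrandom vector so that
\begin{equation}\label{miss}
P[X\text{ meets }K_j\text{ during }[0,T_{j-1}\wedge1]]\le2^{-j}/100 .
\end{equation}
To see that this is possible, count the successive displacements of size $r\le1$ of this part of the path. Their expected number is at most $Cr^{-2}$. The $2r$-neighborhood of the path therefore has expected volume at most $Cr$. Hence the probability in (\ref{miss}), averaged over translations in $[0,1)^3$, is at most $C\eta_j$. Choose $\eta_j$ accordingly.

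Let $S_j$ be the first point of $D_j\mathbf Z$ that is at least $T_{j-1}$. Continue $X$ with
$$
a_t=I+\big(1\wedge(t-S_j)^+/\vartheta_j\big)A_j(X_t)
$$
until the first time $T_j\ge S_j$ at which it is in a target of stage $j$. The coefficients are Lipschitz, so this defines $X$. By Lemma \ref{targets}(3), $T_j$ is finite almost surely, and
$$
P[T_j-S_j>l_j]\le\frac{5\vartheta_j}{l_j-\vartheta_j}\le2^{-j}/100 .
$$
After $T_\infty=\lim T_j$, put $a=I$. Let $K=\bigcap_jK_j$. It is closed, and (\ref{miss}) for $j=1$ shows that $0\notin K$.

We check (A1). Since $A_j(X_{T_j})=0$,
$$
a_t-I=\sum_j\big(1\wedge(t-S_j)^+/\vartheta_j\big)A_j(X_{t\wedge T_j}),
$$
and at most one summand is nonzero at any time. The paths of $X$ are locally H\"older of order $1/3$. We also have $w(\vartheta_j)(1\wedge h/\vartheta_j)\le w(h)$. By Lemma \ref{targets}(1), each summand therefore has modulus at most $C(\omega,T)w$ on $[0,T]$, uniformly in $j$. The sum has modulus at most twice this.

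With probability at least $97/100$, the following three statements hold for every $j$:
\begin{itemize}
\item $X$ avoids $K_j$ on $[0,T_{j-1}\wedge1]$;
\item $T_j-S_j\le l_j$;
\item $|X_{T_j}-X_{T_{j-1}}|\le2^{-j}r^*_{j-1}$.
\end{itemize}
On this event $T_\infty\le\sum_j2D_j\le1$, and $X$ avoids $K$ before $T_\infty$. Moreover $|X_{T_\infty}-X_{T_j}|\le r_j^*$, so $X_{T_\infty}\in K_j$ for every $j$. Thus $\tau=T_\infty$. Finally,
$$
0\le T_\infty-S_j\le l_j+\sum_{i>j}2D_i\le2l_j .
$$
It follows that $\tau$ belongs to
$$
\mathcal N=(0,1]\cap\bigcap_j\big(D_j\mathbf Z+[0,2l_j]\big),
$$
which is Lebesgue null because $l_j/D_j\to0$. An intensity $\lambda$ in any filtration would give $P[\tau\in\mathcal N]=E\int_{\mathcal N}\lambda_tdt=0$. This proves Theorem \ref{sharp}.
\qed

\end{document}
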